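# How long the minority loses: a sharp law for bias amplification in deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long gradient training takes to learn a minority of relative size $\varepsilon\to0$, for the cross-entropy loss and networks of any depth $k$, with biases, skip connections and ReLU-type activations. Assuming that the majority is fitted with a margin, we identify three phases. (i) The network ignores the minority and builds a stereotype. Where this stereotype is wrong, the probability of the true label falls to a power of $\varepsilon$, possibly far below $\varepsilon$ itself. (ii) On the time scale $\varepsilon^{-1}(\log 1/\varepsilon)^{2/k-1}$, training converges to a perceptron flow for the minority, constrained by the majority margins. A wrong stereotype cannot be corrected on a shorter scale. When the flow ends at a regular point, its duration is the exact constant in the catch-up time. (iii) Afterwards, training only enforces minority margins that are $\log(1/\varepsilon)$ smaller than those of the majority.

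## 1 Introduction

A network trained on unbalanced data usually learns the majority first. During that time its performance on the minority often deteriorates, and it recovers only much later [2, 3]. A theory of this effect should say how large the bias becomes, how long it lasts, and what removes it.

Bachoc, Bolte, Boustany and Loubes [1] approach these questions by pairing the nondegenerate critical points of the full loss with those of the majority loss, which they call stereotypical predictors. They bound from below the time to reach a stereotype and the time to leave it. The first bound is logarithmic in the imbalance, and the second does not grow with it. They leave open a general theory for modern models.

A classifier that fits the majority under cross-entropy does not settle at a critical point. Its weights keep growing, and its mistakes on the minority become more confident. We analyze this regime. With $\varepsilon$ the ratio of the group sizes, the resulting law for the catch-up time is
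$$
T_\varepsilon=(\tau_*+o(1))\,\frac1\varepsilon\Big(\log\frac1\varepsilon\Big)^{\frac2k-1}.
$$

**Contributions.** Our results concern multiclass networks of any width and depth. They cover the gradient flow and, for smooth activations, gradient descent with a fixed step.

— We describe the phase in which the bias is created (Theorem 1). For smooth networks, the stereotype is asymptotically the network obtained by deleting the minority and training for time $1/\varepsilon$.

— We identify the dynamics that removes the bias (Theorem 2, our main result). The lower bound in the law above always holds, and $\tau_*>0$ exactly when the stereotype has a negative minority margin. Equality holds when the limit dynamics stops at a regular point.

— In that case we continue the description to all times polynomial in $1/\varepsilon$ (Theorem 3).

— We check these conditions in Section 4. The stereotype is wrong on a rare class unless it is degenerate there. The time scale is sharp for the loss of every multilayer perceptron when the minority has features of its own. The exact law holds for deep linear and some leaky ReLU networks on linearly separable data, and for logistic regression it needs no assumption on the trajectory.

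**Related literature.** Lezane, Bachoc, Bolte and Loubes [4] extend [1] to several optimizers. They bound the time to enter a zone where some minority could be favored, by the inverse square of the minority amplitude for gradient descent. As they point out, entering this zone need not mean that the actual minority is learned.

Precise learning curves under imbalance are known in solvable models. Tsiolis et al. [5] treat linear classifiers on a Gaussian mixture, where learning times are inversely proportional to class frequencies. Zhao and Thrampoulidis [7] treat unconstrained features. Benhaim, Bach and Kunstner [6] treat a linear bigram model and ask how imbalance interacts with depth.

Implicit bias theory [8, 9, 10] covers deep networks, but it fixes the data and starts once *all* examples are fitted. The phases before that moment are our subject. We borrow near-homogeneity from Cai et al. [10], and the Lyapunov function of Lemma 5 is a variant of the smoothed margins of [9, 10].

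Our asymptotic regime is Owen's infinite imbalance [11], introduced there for minimizers. A slow drift along a manifold of minimizers is proved for weight decay in [12]. Perceptron dynamics also arise as a large-step limit of logistic regression [13]. Our first and third phases are sweeping processes in the sense of Moreau [14], and the third is related to the slow decay of spurious linear weights found in [15].

**Notations.** Constants $c,C>0$ do not depend on $\varepsilon$, and $a\asymp b$ means $cb\le a\le Cb$. Further notations are in Appendix A, and the proofs are in Appendix B.

## 2 Majority-minority classification with deep networks

### 2.1 The setting: data, networks and training

**Data.** A network $f_\theta$, $\theta\in\mathbb R^d$, outputs scores for $J\ge2$ classes. For an example $z=(x,y)$ and a class $y'$, the margin, loss and predicted probability are
$$
q_{z,y'}(\theta)=f_\theta(x)_y-f_\theta(x)_{y'},\qquad \ell_z=\log\sum_{y'}e^{-q_{z,y'}},\qquad \pi_{z,y'}=e^{-q_{z,y'}-\ell_z}.
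$$
The minority consists of $n_0$ fixed examples $z_j=(x_j,y_j)$. The majority consists of $n_1\to\infty$ examples in a fixed compact set $Z$. With $L_1$ and $L_0$ the average losses of the majority and the minority, put
$$
\varepsilon=\frac{n_0}{n_1},\qquad \lambda=\log\frac1\varepsilon,\qquad L=L_1+\varepsilon L_0 .
$$
Thus $L$ is $1+\varepsilon$ times the empirical risk. We ask that the majority sample fill $Z$.

**(A1)** There are $c_0,p>0$ such that, for small $\varepsilon$, all $(x,y)\in Z$ and all $r\in[\lambda^{-2},1]$, a fraction at least $c_0r^p$ of the majority has label $y$ and an input within distance $r$ of $x$.

This holds for a repeated finite sample. It also holds almost surely for independent draws from a law giving mass at least $cr^p$ to these balls, by a Chernoff bound on a net, since $n_1$ is exponential in $\lambda$.

Let $\mathcal A_1$ be the compact set of pairs $\alpha=(z,y')$ with $z\in Z$ and $y'\ne y$. Let $\mathcal A_0$ be the finite set of such pairs for the minority, and $\mathcal A$ their disjoint union.

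**Networks.** Each $q_\alpha$ is locally Lipschitz and comes with nonempty sets $\partial_\alpha(\theta)$ of gradients.

**(A2)** There are an integer $k\ge1$ and $H>0$ such that, for all $\alpha\in\mathcal A$, all $\theta$ and all $g\in\partial_\alpha(\theta)$,
$$
\|g\|\le H(1+\|\theta\|)^{k-1},\qquad |\langle g,\theta\rangle-kq_\alpha(\theta)|\le H(1+\|\theta\|)^{k-1}.
$$
The margins are $H(1+\|\theta\|)^k$-Lipschitz in $x$. For each $\alpha$ and each absolutely continuous curve, at almost every time, $\frac{d}{dt}q_\alpha(\theta)=\langle g,\dot\theta\rangle$ for all $g\in\partial_\alpha(\theta)$.

We call the network *smooth* if moreover $q_\alpha$ is $C^2$, $\partial_\alpha=\{\nabla q_\alpha\}$ and $\|\nabla^2q_\alpha\|\le H(1+\|\theta\|)^{2k-3}$.

Assumption (A2) covers feedforward networks built from dense or convolutional layers, biases, skip connections, pooling, and ReLU, leaky ReLU, GELU, SiLU or softplus units, ending in an affine layer. Here $k$ is the number of trained layers on the longest path. The set $\partial_\alpha$ is the convex hull of the outputs of backpropagation, where nonsmooth units may return any subgradient. Such a network is smooth if all its units are (Appendix A.1).

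**Training.** Given choices $g_\alpha\in\partial_\alpha(\theta)$, let $G_1$ and $G_0$ be the two group averages of $\sum_{y'\ne y}\pi_{z,y'}\,g_{z,y'}$, and let $G=G_1+\varepsilon G_0$. For smooth networks, $G=-\nabla L$.

For each $\varepsilon$ we fix a training curve $\theta(t)$, starting from the same $\theta_{\rm init}$. It is one of the following:

- any solution of the gradient flow $\dot\theta=G$, with measurable choices of gradients;
- for smooth networks, gradient descent $\theta(t+\eta)=\theta(t)+\eta G$, $t\in\eta\mathbb N$, with any fixed $\eta>0$, interpolated affinely.

Our only standing assumption on these curves is that the majority gets learned. Let $m(\theta)=\min_{\alpha\in\mathcal A_1}q_\alpha(\theta)$.

**(A3)** There is $\gamma>0$ with the following property. For every $R$ there is a time $t_0$ (in $\eta\mathbb N$ for gradient descent) such that, for small $\varepsilon$,
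$$
\|\theta(t_0)\|\ge R,\qquad m(\theta(t_0))\ge\gamma\|\theta(t_0)\|^k .
$$

This is the counterpart, for the majority alone, of the separability assumptions of [9, 10]. The proofs use one sufficiently large $R$, so it is a condition at a single time that does not depend on $\varepsilon$.

### 2.2 The network at infinity

Under (A2), the limit $\bar q_\alpha(u)=\lim_{r\to\infty}r^{-k}q_\alpha(ru)$ exists, locally uniformly in $(\alpha,u)$. Let $\bar\partial_\alpha(u)$ be the set of limits of $r_n^{1-k}g_n$, where
$$
r_n\to\infty,\qquad(\alpha_n,u_n)\to(\alpha,u),\qquad g_n\in\partial_{\alpha_n}(r_nu_n).
$$
For the true label, set $\bar q_{z,y}=0$ and $\bar\partial_{z,y}=\{0\}$. Put $a_\alpha=0$ on $\mathcal A_1$ and $a_\alpha=1$ on $\mathcal A_0$, and define
$$
Q_1=\min_{\alpha\in\mathcal A_1}\bar q_\alpha,\qquad Q=\min_{\alpha\in\mathcal A}(\bar q_\alpha+a_\alpha),\qquad P_j=-\min_{y'}\bar q_{z_j,y'},\qquad P=\frac1{n_0}\sum_jP_j .
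$$
The function $P\ge0$ is the *perceptron loss* of the minority. It is positive exactly when some limiting minority margin is negative.

Let $F_1(u)$ be the convex hull of the sets $\bar\partial_\alpha(u)$ over the indices attaining $Q_1(u)$. Define $F(u)$ in the same way from $Q$. Let $F_0(u)$ be the average over $j$ of the hulls defined in the same way from the minimum in $P_j$. These sets play the roles of $\nabla Q_1$, $\nabla Q$ and $-\nabla P$.

We call $u$ *regular* if $0\notin F(u)$. This is the Mangasarian–Fromovitz condition: some direction increases all the margins attaining $Q(u)$.

## 3 The three phases of gradient training

Assume (A1)–(A3). Let $t_\varepsilon$ be the first time at which $L_1\le\varepsilon\sqrt\lambda$, and set
$$
h_\varepsilon=\varepsilon^{-1}\lambda^{2/k-1}.
$$

### 3.1 The stereotypical phase

**Theorem 1 (Formation of the stereotype).** *We have $t_\varepsilon\asymp h_\varepsilon\lambda^{-3/2}$. Every sequence $\varepsilon\to0$ has a subsequence along which*
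$$
\lambda^{-1/k}\theta(\varepsilon^{-s})\to v(s)\quad(0\le s<1),\qquad \lambda^{-1/k}\theta(t_\varepsilon)\to u_{\rm st}:=v(1),
$$
*where $v$ is absolutely continuous on $[0,1]$ and*
$$
v(0)=0,\qquad Q_1(v(s))=s,\qquad v'\in\mathbb R_+F_1(v)\ \text{ a.e.}\tag{1}
$$
*If the network is smooth and $\theta_1(t)$ is the training curve of $L_1$ alone from $\theta_{\rm init}$, then*
$$
\|\theta(t)-\theta_1(t)\|\le C\varepsilon(1+t)\big(\log(2+t)\big)^{1-1/k}\qquad(t\le t_\varepsilon),\tag{2}
$$
*and $u_{\rm st}=\lim\lambda^{-1/k}\theta_1(1/\varepsilon)$.*

We call $u_{\rm st}$ the *stereotype*. Equation (1) does not involve the minority.

At time $t_\varepsilon$, the true label of $z_j$ receives probability $\varepsilon^{P_j(u_{\rm st})+o(1)}$, by Lemma 2(a). If $P_j(u_{\rm st})>1$, this is polynomially smaller than the frequency of the minority in the data. Example 1 shows that every positive exponent occurs.

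### 3.2 The catch-up phase and its duration

The *catch-up time* $T_\varepsilon$ is the infimum of the times $t\ge t_\varepsilon$ at which all minority examples are correctly classified. When $P(u_{\rm st})>0$, any earlier success has been undone by time $t_\varepsilon$.

**Theorem 2 (Catch-up law).** *Along a further subsequence, $\lambda^{-1/k}\theta(t_\varepsilon+\tau h_\varepsilon)$ converges locally uniformly on $[0,\infty)$ to a locally absolutely continuous curve $u(\tau)$. It satisfies $u(0)=u_{\rm st}$, $Q_1(u)\ge1$ and, almost everywhere,*
$$
u'\in F_0(u)+\beta F_1(u),\qquad \beta\ge0,\qquad \beta\,(Q_1(u)-1)=0.\tag{3}
$$
*At time $t_\varepsilon+\tau h_\varepsilon$, both $L_0/\lambda$ and $L/(\varepsilon\lambda)$ tend to $P(u(\tau))$, and*
$$
P(u(\tau_2))+\int_{\tau_1}^{\tau_2}\|u'\|^2\le P(u(\tau_1))\qquad(0\le\tau_1\le\tau_2).\tag{4}
$$
*Let $\tau_*=\inf\{\tau:P(u(\tau))=0\}\in[0,\infty]$.*

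*(i) We have $\liminf T_\varepsilon/h_\varepsilon\ge\tau_*$. If $P(u_{\rm st})>0$, then*
$$
\tau_*\ \ge\ \frac{\operatorname{dist}(u_{\rm st},\{P=0\})^2}{P(u_{\rm st})}\ >0 .
$$

*(ii) If $\tau_*<\infty$ and $u(\tau_*)$ is regular, then*
$$
T_\varepsilon=(\tau_*+o(1))\,\varepsilon^{-1}\lambda^{2/k-1},
$$
*and $L_0(\theta(\tau h_\varepsilon))\to0$ for every $\tau>\tau_*$.*

**Comments on Theorem 2.** The scale has a simple origin. The majority has pushed the weights to size $\lambda^{1/k}$, so a correction must travel a distance of that order. The derivative of the cross-entropy is bounded, so the minority exerts a force of order at most $\varepsilon\lambda^{1-1/k}$, however wrong the prediction is. The ratio of distance to force is $h_\varepsilon$.

In case (ii) there is a cutoff. The minority loss at time $\tau h_\varepsilon$ tends to infinity for $0<\tau<\tau_*$ and to zero for $\tau>\tau_*$. The global accuracy is already at least $1/(1+\varepsilon)$ at the bounded time $t_0$. So when $\tau_*>0$, the relative delay of the minority, called the catch-up overcost in [1], is at least of order $h_\varepsilon$.

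For smooth networks, Theorems 1 and 2 give a statement free of subsequences:
$$
\liminf_{\varepsilon\to0}\frac{L_0(\theta_1(1/\varepsilon))}{\lambda}>0\quad\Longrightarrow\quad T_\varepsilon\ge c\,h_\varepsilon\ \text{ for small }\varepsilon .
$$
An upper bound needs some condition, since (A1)–(A3) allow a minority that no network can fit.

### 3.3 After catch-up

**Theorem 3 (A lasting lag).** *In case (ii) of Theorem 2, along a further subsequence, $\lambda^{-1/k}\theta(\varepsilon^{-s})\to w(s)$ for every $s>1$. The curve $w$ is locally Lipschitz on $[1,\infty)$, and*
$$
w(1)=u(\tau_*),\qquad Q(w(s))=s,\qquad w'\in\mathbb R_+F(w)\ \text{ a.e.}\tag{5}
$$

To leading order, at time $\varepsilon^{-s}$ the majority margins are at least $s\lambda$ and the minority margins are at least $(s-1)\lambda$. Only examples meeting these bounds drive training. Whenever both groups meet them, $L_0/L_1=\varepsilon^{-1+o(1)}$.

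## 4 Case studies

We first consider class imbalance, as in the CIFAR experiments of [1].

**Proposition 1 (Rare classes).** *Consider a feedforward network whose last layer is dense and reads ReLU, GELU, SiLU or softplus units. If the label $y_j$ does not occur in $Z$, then $P_j(u_{\rm st})>0$, unless all the margins $\bar q_{z_j,y'}(u_{\rm st})$ vanish.*

Next we show that the scale $h_\varepsilon$ is attained at every depth. A first-layer bias is represented by a constant coordinate of $x$. A *scalar* network has labels $\pm1$ and scores $(f_\theta(x),0)$, so that its margin is $yf_\theta(x)$.

**Proposition 2 (Sharpness).**

*(a) Consider a multilayer perceptron with any widths and any of the activations of Section 2.1. Suppose that the spans of the minority inputs and of the inputs in $Z$ meet only at $0$. Then $P(u(\tau))\le C/\log(2+\tau)$. Hence, if $P(u_{\rm st})>0$, reducing $L_0$ to any fixed fraction in $(0,1)$ of its value at $t_\varepsilon$ takes time $\asymp h_\varepsilon$.*

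*(b) Consider a scalar network $f_\theta(x)=W_k\cdots W_2\,\sigma(W_1x)$, with $k\ge2$, $\sigma(t)=\max(t,at)$ and $0<a\le1$. Suppose that $Z$ and the minority together are strictly linearly separable. Then case (ii) of Theorem 2 holds.*

For linear models, (A3) is automatic and the limits are unique.

**Proposition 3 (Logistic regression).** *Let $f_\theta(x)=\theta x$. Assume (A1), and that some $\theta$ makes all margins in $\mathcal A$ positive. For gradient descent, assume $\eta\sup_\theta\|\nabla^2L\|\le1$. Then (A3) holds, and Theorems 1–3 hold without extracting subsequences.*

*The stereotype is the minimum-norm point of $K=\{Q_1\ge1\}$, and $v(s)=s\,u_{\rm st}$. The curve $u$ is the projected subgradient flow of the convex function $P$ on $K$. Finally, $\tau_*<\infty$ and $T_\varepsilon=(\tau_*+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$.*

**Example 1.** Let the majority consist of copies of $((1,0),+1)$, and let the minority be the single example $((\mu,-1),-1)$, with $\mu>0$. Train a scalar linear network $W_k\cdots W_1x$ for which (A3) holds.

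The probability of the true minority label falls to $\varepsilon^{\mu+o(1)}$, and
$$
T_\varepsilon\sim\frac{\lambda^{2/k-1}}{\varepsilon}\int_0^\mu\Big(1+\frac{r^2}k\Big)(1+r^2)^{\frac1k-2}\,dr .
$$
For $k=1$, the third phase is $w(s)=(s,(1+\mu)s-1)$. The max-margin predictor of the full data is $(1,1+\mu)$. Bringing $\theta(t)/\log t$ within a fixed distance $\delta<1$ of it therefore takes time $\varepsilon^{-1/\delta+o(1)}$.

## 5 Conclusion

Under strong imbalance, cross-entropy training is governed by the limit dynamics (1), (3) and (5).

— Training longer first makes a wrong stereotype worse: the minority loss grows to order $\log(1/\varepsilon)$.

— Correcting it takes time at least of order $\varepsilon^{-1}(\log1/\varepsilon)^{2/k-1}$. Depth changes only the logarithmic factor in this bound, and width only the constant.

— Correct classification of the minority can coexist with a factor $1/\varepsilon$ between the losses of the two groups, at all later polynomial times.

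These results are asymptotic, for a fixed architecture. For nonlinear networks we do not prove uniqueness of the limit dynamics, so $\tau_*$ may depend on the subsequence. Normalization layers, softmax attention, mini-batches and discrete steps for nonsmooth networks are not covered.

## A Notations and auxiliary results

### A.1 Notations and elementary facts

Write $\rho=\|\theta\|$ and $\Lambda=-\log L_1$. Let $M_1,M_0$ be the group averages of $\sum_{y'\ne y}\pi_{z,y'}=1-e^{-\ell_z}$, and let $M=M_1+\varepsilon M_0$. Then
$$
M_i\le\min(1,L_i),\qquad \|G_i\|\le HM_i(1+\rho)^{k-1}.
$$
Along a training curve, the chain rule gives $\dot L_1=-\langle G_1,\dot\theta\rangle$ and $\dot L=-\langle G,\dot\theta\rangle$ almost everywhere.

Training curves are bounded on bounded time intervals, uniformly in $\varepsilon$. For the flow, $\|\theta(t)-\theta_{\rm init}\|^2\le tL(\theta_{\rm init})$. For gradient descent, use the bound on $G$ finitely many times.

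For almost every $r\ge1$, (A2) gives
$$
\Big|\frac d{dr}\,r^{-k}q_\alpha(ru)\Big|\le Hr^{-2}(1+\|u\|)^{k-1}.
$$
This proves the convergence to $\bar q_\alpha$, which is jointly continuous and locally Lipschitz in $u$. The sets $\bar\partial_\alpha(u)$ are nonempty and locally bounded, and a diagonal argument shows that they have a closed graph in $(\alpha,u)$. Hence $F_0,F_1,F$ are locally bounded with closed graphs. Passing to the limit in (A2) gives
$$
\langle g,u\rangle=k\,\bar q_\alpha(u)\qquad\text{for } g\in\bar\partial_\alpha(u).\tag{6}
$$

For the networks listed in Section 2.1, the chain rule is the conservativity of backpropagation [16]. Their activations have $\sigma'(t)$ and $\sigma(t)-t\sigma'(t)$ bounded. As in [10], induction shows that a unit $\phi$ at depth $l$ has gradient and defect $\langle\nabla\phi,\theta\rangle-l\phi$ of size $O((1+\rho)^{l-1})$. Its value and its Lipschitz constant in $x$ are $O((1+\rho)^l)$. If $\sigma''$ is bounded, its Hessian is $O((1+\rho)^{2l-2})$, and the final affine layer then gives $O((1+\rho)^{2k-3})$.

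### A.2 Lemmas

**Lemma 1 (Loss and margin).** *We have $\Lambda\ge m-\log J$ and $L_1\le(1+Je^{-m})M_1$. If $(2+\rho)^k\le\lambda^2$, then $\Lambda\le m_++C\log(2+\rho)$.*

*Proof.* For a majority example, $S=\sum_{y'\ne y}e^{-q_{z,y'}}\le Je^{-m}$. The first two claims follow from $\ell_z\le S$ and $1-e^{-\ell_z}=S/(1+S)$.

For the last, take a pair attaining $m$ and put $r=(2+\rho)^{-k}$. By (A1) and (A2), a fraction at least $c_0r^p$ of the majority has a margin at most $m+H$. Each of these examples has loss at least $\frac12e^{-m_+-H}$. ∎

**Lemma 2 (Limits of gradients).** *Let $\varepsilon\to0$ along a sequence, and let $\theta=\lambda^{1/k}u_\varepsilon$ with $u_\varepsilon\to u$. For any choices of gradients:*

*(a) $\ell_{z_j}/\lambda\to P_j(u)$ and $\operatorname{dist}(\lambda^{1/k-1}G_0,F_0(u))\to0$.*

*(b) $\Lambda_+/\lambda\to Q_1(u)_+$. If $Q_1(u)>0$, then $M_1/L_1\to1$ and $\operatorname{dist}(\lambda^{1/k-1}G_1/M_1,F_1(u))\to0$.*

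*(c) If $Q(u)\ge1$, then $M=\varepsilon^{Q(u)+o(1)}$ and $\operatorname{dist}(\lambda^{1/k-1}G/M,F(u))\to0$.*

*Proof.* Uniformly in $\alpha$, $q_\alpha(\theta)=\lambda\bar q_\alpha(u)+o(\lambda)$. With Lemma 1, this gives the scalar limits in (a) and (b).

Each vector in the statement is a weighted average of the bounded vectors $\lambda^{1/k-1}g_\alpha$. Consider the minimum that defines the relevant hull. If $\alpha_\varepsilon$ attains it up to $o(1)$, then by compactness every cluster point of $\lambda^{1/k-1}g_{\alpha_\varepsilon}$ lies in that hull. It therefore suffices to show that, for each $\delta>0$, the indices exceeding the minimum by $\delta$ have vanishing relative weight.

In (a), this is a property of the softmax, applied to each $z_j$. In (b), these indices have total weight at most $\varepsilon^{Q_1(u)+\delta+o(1)}$, while $M_1=\varepsilon^{Q_1(u)+o(1)}$.

In (c), we have $Q_1(u)\ge1$ and $P(u)=0$. Thus $\ell_{z_j}=o(\lambda)$, and $\varepsilon\pi_\alpha=\varepsilon^{\bar q_\alpha(u)+1+o(1)}$ on $\mathcal A_0$. With (b), this gives $M=\varepsilon^{Q(u)+o(1)}$. The indices in question have total weight at most $\varepsilon^{Q(u)+\delta+o(1)}$. ∎

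The next lemma is the classical closure argument for differential inclusions.

**Lemma 3 (Weak limits).** *Let $u$ be continuous on a compact interval, and let $\mathcal F$ be $F_0$, $F_1$ or $F$. Let $g_n$ be measurable and uniformly bounded, with $\operatorname{dist}(g_n,\mathcal F(u))\to0$ a.e. If $\beta_n\ge0$, $\beta_n\rightharpoonup\beta$ and $\beta_ng_n\rightharpoonup b$ in $L^2$, then $b\in\beta\mathcal F(u)$ a.e.*

*Proof.* Fix a vector $e$ and let $S_e=\max_{g\in\mathcal F(u)}\langle g,e\rangle$, a bounded upper semicontinuous function of time. By dominated convergence, $(\langle g_n,e\rangle-S_e)_+\to0$ in $L^2$, so its product with $\beta_n$ tends to $0$ in $L^1$. Hence $\langle b,e\rangle\le\beta S_e$ a.e. Let $e$ range over a countable dense set. ∎

Put $\zeta=(L_1+\varepsilon)(1+\rho)^{2k-2}$.

**Lemma 4 (Discrete steps).** *Suppose the network is smooth. On the ball of radius $(1+\rho)^{1-k}$ around $\theta$,*
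$$
-CL_1(\theta)(1+\rho)^{2k-3}I\preceq\nabla^2L_1\preceq CL_1(\theta)(1+\rho)^{2k-2}I.\tag{7}
$$
*If $\zeta$ is below a fixed constant at an iterate of gradient descent, then throughout the next step*
$$
\|\dot\theta-G\|\le C\zeta\|G\|,\tag{8}
$$
*with $G$ and $\zeta$ evaluated at the current point.*

*Proof.* On this ball the margins vary by $O(1)$, so $L_1$ and $\zeta$ vary by bounded factors. We have
$$
\nabla^2\ell_z=\operatorname{Cov}_\pi(\nabla q_{z,\cdot})-\sum_{y'\ne y}\pi_{z,y'}\nabla^2q_{z,y'} .
$$
The covariance lies between $0$ and $\sum_{y'\ne y}\pi_{z,y'}\nabla q_{z,y'}\nabla q_{z,y'}^\top$. This gives (7), and also $\|\nabla^2L\|\le C\zeta$ on the ball.

A step has length at most $\eta H\zeta(1+\rho)^{1-k}$, so it stays in the ball. Along it, $G$ differs from its initial value $\dot\theta$ by at most $C\zeta\eta\|\dot\theta\|$. This gives (8). ∎

Inequality (8) is trivial for the flow. Apart from the proof of (2), we can therefore treat both methods together.

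## B Proofs

### B.1 Proof of Theorem 1

**Lemma 5.** *There is a fixed $t_0>0$ such that, for small $\varepsilon$, we have $t_0<t_\varepsilon<\infty$, and on $[t_0,t_\varepsilon]$*
$$
\rho^k\asymp\Lambda,\qquad \dot\Lambda\asymp L_1\rho^{2k-2},\qquad t\asymp e^\Lambda\Lambda^{2/k-2},\qquad \Big\|\frac{d\theta}{d\Lambda}\Big\|\le C\Lambda^{1/k-1}.\tag{9}
$$
*Moreover $\dot\theta=G_1+\omega$, where*
$$
\|\omega\|\le\chi L_1\rho^{k-1},\qquad \chi=C(\varepsilon e^\Lambda+\Lambda^2e^{-\Lambda}).\tag{10}
$$

*Proof.* Take $R$ large and $t_0$ from (A3). Until $R$ is fixed, constants do not depend on it. Since the curves are bounded on $[0,t_0]$, we have $t_\varepsilon>t_0$ for small $\varepsilon$. Define
$$
\Phi=\Lambda\rho^{-k}-\rho^{-1/2},\qquad \kappa=k\Lambda-\tfrac12\rho^{k-1/2}.
$$
By Lemma 1, $\Phi(t_0)\ge3\gamma/4$. Let $I\subset[t_0,t_\varepsilon)$ be the maximal interval starting at $t_0$ on which $\rho>R/2$ and $\Phi>\gamma/4$.

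On $I$ we have $\gamma\rho^k/4\le\Lambda\le\lambda$, so all of Lemma 1 applies. It gives $m\ge\Lambda-C\log\rho\ge\gamma\rho^k/5$ and $\Lambda\le C\rho^k$. With (A2),
$$
\nu:=\langle G_1,\theta\rangle\ge M_1(km-C\rho^{k-1})\ge L_1(k\Lambda-C\log\rho-C\rho^{k-1})\ge\kappa L_1.\tag{11}
$$
Since $\kappa\ge k\rho^k\Phi\ge\gamma\rho^k/4$, we get $\|G_1\|\asymp L_1\rho^{k-1}$.

On $I$ we also have $\varepsilon e^\Lambda\le\lambda^{-1/2}$, so $\zeta\le C\Lambda^2e^{-\Lambda}$ is small. Then (8) gives (10), with $\chi$ as small as we wish for large $R$ and small $\varepsilon$. Consequently
$$
\dot\rho>0,\qquad\|\dot\theta\|\asymp L_1\rho^{k-1},\qquad\dot\Lambda=\langle G_1,\dot\theta\rangle/L_1\asymp L_1\rho^{2k-2}.
$$

Differentiating $\Phi$ gives
$$
\rho^k\dot\Phi=\dot\Lambda-\kappa\frac{\dot\rho}\rho=\Big\langle\frac{G_1}{L_1}-\frac{\kappa\theta}{\rho^2},\,G_1+\omega\Big\rangle .
$$
The contribution of $G_1$ in the second slot is at least $\nu^2/(L_1\rho^2)-\kappa\nu/\rho^2$, which is nonnegative by (11). The vector in the first slot has norm at most $C\rho^{k-1}$. Hence $\dot\Phi\ge-C\chi\dot\Lambda$, and the total decrease of $\Phi$ on $I$ is at most
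$$
C\lambda^{-1/2}+C\int_{\gamma R^k/2}^\infty r^2e^{-r}\,dr<\gamma/4 .
$$
Thus $I=[t_0,t_\varepsilon)$.

Now fix $R$. Since $\Lambda(t_0)\asymp1$, integrating $dt/d\Lambda\asymp e^\Lambda\Lambda^{2/k-2}$ shows that $t_\varepsilon$ is finite and completes (9). ∎

**The limit curve.** At $t_\varepsilon$ we have $\Lambda=\lambda-\frac12\log\lambda$, so (9) gives $t_\varepsilon\asymp h_\varepsilon\lambda^{-3/2}$.

Let $v_\varepsilon(s)$ be the value of $\lambda^{-1/k}\theta$ at the time in $[t_0,t_\varepsilon]$ when $\Lambda=s\lambda$. Extend it by constants to $[0,1]$. By (9), $v_\varepsilon(0)\to0$ and $\|v_\varepsilon'\|\le Cs^{1/k-1}$. A subsequence therefore converges uniformly to an absolutely continuous $v$, and $Q_1(v(s))=s$ by Lemma 2(b).

On compact subsets of $(0,1)$, (10) gives
$$
v_\varepsilon'=\beta_\varepsilon\Big(\lambda^{1/k-1}\frac{G_1}{M_1}+o(1)\Big),\qquad \beta_\varepsilon=\frac{\lambda^{2-2/k}M_1}{\dot\Lambda}\le Cs^{2/k-2}.
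$$
Lemmas 2(b) and 3 yield (1). For $0<s<1$, (9) shows that $\Lambda=s\lambda+O(\log\lambda)$ at time $\varepsilon^{-s}$. This gives the stated convergence.

**Smooth networks.** Let $D(t)=\|\theta(t)-\theta_1(t)\|$. On any fixed interval $[0,t_1]$, Grönwall's inequality gives $D=O(\varepsilon)$.

By (9), $L_1\rho^{2k-2}\asymp1/t$ and $\rho^k\asymp\log t$ along $\theta$, for large $t\le t_\varepsilon$. As long as $D\le(1+\rho)^{1-k}$, (7) gives
$$
-\frac C{t\rho}I\preceq\nabla^2L_1\preceq\frac CtI
$$
on the segment joining the two curves. Choose $t_1$ large. For $t\ge t_1$ we obtain, for the flow and for gradient descent respectively,
$$
\dot D\le\frac D{2t}+C\varepsilon(\log t)^{1-1/k},\qquad D(t+\eta)\le\Big(1+\frac\eta{2t}\Big)D(t)+C\eta\varepsilon(\log t)^{1-1/k}.
$$
For large $C'$, the function $C'\varepsilon t(\log t)^{1-1/k}$ is a supersolution of both and dominates $D$ at $t_1$. Its product with $(1+\rho)^{k-1}$ is $O(\lambda^{-1/2})$ up to time $t_\varepsilon$. The condition on $D$ therefore persists, which proves (2).

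Since $D(t_0)=O(\varepsilon)$, the proof of Lemma 5 also applies to $\theta_1$. The terms in $\varepsilon$ disappear from $\zeta$ and $\chi$, and (9) holds until $\Lambda=2\lambda$. Along $\theta_1$, we thus have $\Lambda=\lambda+O(\log\lambda)$ at both times $t_\varepsilon$ and $1/\varepsilon$. Between them, $\theta_1$ moves by $O(\lambda^{1/k-1}\log\lambda)=o(\lambda^{1/k})$. Together with (2), this identifies $u_{\rm st}$. ∎

### B.2 Proof of Theorem 2

At time $t_\varepsilon+\tau h_\varepsilon$, define
$$
u_\varepsilon=\lambda^{-1/k}\theta,\quad E_\varepsilon=\frac L{\varepsilon\lambda},\quad \beta_\varepsilon=\frac{M_1}\varepsilon,\quad g^0_\varepsilon=\lambda^{1/k-1}G_0,\quad g^1_\varepsilon=\lambda^{1/k-1}\frac{G_1}{M_1}.
$$
Primes denote derivatives in $\tau$. We work on an arbitrary interval $[0,\bar\tau]$ and conclude by diagonal extraction.

**Step 1: compactness.** We have $u_\varepsilon(0)\to u_{\rm st}$ and $E_\varepsilon(0)=\lambda^{-1/2}+L_0/\lambda\to P(u_{\rm st})$.

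As long as $u_\varepsilon$ and $E_\varepsilon$ stay below any fixed bound, $\zeta=O(\varepsilon\lambda^3)$. For gradient descent, $\zeta$ is also small at the iterate preceding $t_\varepsilon$, by Lemma 5. Since $u_\varepsilon'=\varepsilon^{-1}\lambda^{1/k-1}\dot\theta$, (8) gives
$$
u_\varepsilon'=g^0_\varepsilon+\beta_\varepsilon g^1_\varepsilon+o(\|u_\varepsilon'\|),\qquad E_\varepsilon'=-(1+o(1))\|u_\varepsilon'\|^2.\tag{12}
$$
Hence $E_\varepsilon$ is nonincreasing, and
$$
\int\|u_\varepsilon'\|^2\le2E_\varepsilon(0),\qquad\|u_\varepsilon(\tau)-u_\varepsilon(0)\|^2\le2\bar\tau E_\varepsilon(0).
$$
These estimates do not depend on the bound we fixed. Taking that bound large enough shows that they hold on all of $[0,\bar\tau]$. A subsequence of $u_\varepsilon$ converges uniformly, and weakly in $H^1$, to a curve $u$.

**Step 2: the constraint and its multiplier.** Since $L_1\le C\varepsilon\lambda$, Lemma 1 gives $m\ge\lambda-O(\log\lambda)$. Thus $Q_1(u)\ge1$ and $L_1\le2M_1$. By (A2),
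$$
\langle g^1_\varepsilon,u_\varepsilon\rangle\ge km/\lambda-o(1)\ge\tfrac12 .
$$
Pairing the first identity of (12) with $u_\varepsilon$ now gives $\beta_\varepsilon\le C(1+\|u_\varepsilon'\|)$. So $\beta_\varepsilon$ is bounded in $L^2$.

Extract weak limits of $\beta_\varepsilon$, $g^0_\varepsilon$ and $\beta_\varepsilon g^1_\varepsilon$. Lemmas 2 and 3 give $u'\in F_0(u)+\beta F_1(u)$. On compact subsets of $\{\tau:Q_1(u(\tau))>1\}$, we have $\beta_\varepsilon\le Je^{\lambda-m}\to0$ uniformly. This proves (3).

**Step 3: the loss.** By Lemma 2(a), $L_0/\lambda\to P(u)$ uniformly. Also
$$
0\le E_\varepsilon-L_0/\lambda\le2\beta_\varepsilon/\lambda\to0\quad\text{in }L^2 .
$$
Monotone functions that converge in $L^2$ to a continuous function converge at every interior point. Since $\bar\tau$ is arbitrary and $\tau=0$ was treated in Step 1, $E_\varepsilon(\tau)\to P(u(\tau))$ for all $\tau\ge0$. Integrating (12) and using weak lower semicontinuity gives (4).

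**Step 4: proof of (i).** If $\tau<\tau_*$, then $L_0\to\infty$ uniformly on $[0,\tau]$. A correctly classified example has loss at most $\log J$, so $T_\varepsilon\ge\tau h_\varepsilon$ for small $\varepsilon$. If $\tau_*<\infty$, Cauchy–Schwarz and (4) give
$$
\|u(\tau_*)-u_{\rm st}\|^2\le\tau_*P(u_{\rm st}),
$$
which is the stated bound.

**Step 5: proof of (ii).** Put $u_*=u(\tau_*)$. By (4), $u\equiv u_*$ on $[\tau_*,\infty)$. Since $Q_1(u_*)\ge1$ and $P(u_*)=0$, we have $Q(u_*)\ge1$. Apply Lemma 2(c) along arbitrary sequences of times in $[\tau_*,\tau_*+1]$. As $0\notin F(u_*)$, it gives
$$
\|u_\varepsilon'\|\ge cM/\varepsilon
$$
almost everywhere on this interval, for small $\varepsilon$.

Fix $\delta>0$ and suppose that $L>\delta\varepsilon$. If $L_1>\delta\varepsilon/2$, then $M/\varepsilon\ge\delta/4$. Otherwise some $\ell_{z_j}$ exceeds $\delta/2$, and $M/\varepsilon\ge(1-e^{-\delta/2})/n_0$. In both cases, (12) gives $E_\varepsilon'\le-c(\delta)<0$.

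Since $E_\varepsilon\ge0$ and $E_\varepsilon(\tau_*)\to0$, the inequality $L\le\delta\varepsilon$ is reached by $\tau=\tau_*+o(1)$. By monotonicity it persists on bounded intervals of $\tau$, and it implies $L_0\le\delta$. For $\delta<(\log2)/n_0$, every minority label then has probability above $1/2$. As $t_\varepsilon=o(h_\varepsilon)$, this and (i) prove (ii). ∎

### B.3 Proof of Theorem 3

Let $\hat t$ be the first time after $t_\varepsilon$ at which $L=\varepsilon/(2n_0)$. By Steps 4 and 5, $\hat t/h_\varepsilon\to\tau_*$ and $\lambda^{-1/k}\theta(\hat t)\to u_*$. For $t\ge\hat t$, put
$$
w_\varepsilon=\lambda^{-1/k}\theta,\qquad s=1+\lambda^{-1}\log\big(L(\hat t)/L\big).
$$

Fix $S>1$ and a large $B$, and work as long as $s\le S$ and $\|w_\varepsilon\|\le B$. As in Step 1, $\zeta\to0$ and $L$ is nonincreasing, with
$$
\dot s=(1+o(1))\frac{\|G\|^2}{\lambda L}.
$$
All minority losses are at most $1/2$, and $m\ge\lambda-O(\log\lambda)$. Hence $L/2\le M\le L$, and every cluster point of $w_\varepsilon$ satisfies $Q\ge1$. Lemma 2(c) therefore applies along any sequence of such times. In particular $Q(w_\varepsilon)=s+o(1)$ uniformly.

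Since $F$ is locally bounded with a closed graph, there are $\sigma_0>0$ and a closed ball $U$ centered at $u_*$ on which $\operatorname{dist}(0,F)\ge\sigma_0$. For fixed $\delta>0$ and small $\varepsilon$, Lemma 2(c) and (6) give
$$
\|G\|\ge\frac{\sigma_0}4L\lambda^{1-1/k}\ \text{ if }w_\varepsilon\in U,\qquad \langle G,w_\varepsilon\rangle\ge\frac\delta4L\lambda^{1-1/k}\ \text{ if }s\ge1+\delta .
$$
In either case $s$ can serve as a clock, and
$$
\Big\|\frac{dw_\varepsilon}{ds}\Big\|=(1+o(1))\frac{\lambda^{1-1/k}L}{\|G\|}.
$$
This is at most $5/\sigma_0$ in the first case and $5\|w_\varepsilon\|/\delta$ in the second.

Choose $\delta$ so small that the first bound keeps $w_\varepsilon$ in $U$ until $s=1+\delta$. The second bound and Grönwall's inequality then bound $w_\varepsilon$ on $[1,S]$ independently of $B$. For large $B$, the restriction $\|w_\varepsilon\|\le B$ is thus never met.

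The curves $w_\varepsilon$ are uniformly Lipschitz in $s$, and $\dot s\asymp L\lambda^{1-2/k}$. So $dw_\varepsilon/ds$ is a bounded nonnegative multiple of $\lambda^{1/k-1}G/M+o(1)$. Lemmas 2(c) and 3 give (5) for a subsequential limit.

Finally,
$$
t-\hat t\asymp\lambda^{2/k-2}\big(1/L-1/L(\hat t)\big).
$$
Hence at time $\varepsilon^{-s_0}$, with $1<s_0<S$, the clock reads $s_0+o(1)$. A diagonal extraction in $S$ concludes. ∎

### B.4 Proofs of Section 4

We use repeatedly that (4) implies $\|u(\tau)\|^2\le C(1+\tau)$.

**Proof of Proposition 1.** Write $f_\theta=W\phi+b$. The coordinates of $\phi$ are bounded below and $k\ge2$, so any limit $\bar\phi$ of the rescaled features $r^{1-k}\phi$ is nonnegative.

For $\alpha=(z,y')\in\mathcal A_1$, the $W$-block of an element of $\bar\partial_\alpha$ has the form $(e_y-e_{y'})\bar\phi^\top$. Its rows sum to zero, and its row $y_j$ is nonpositive because $y\ne y_j$. Integrating (1) from $v(0)=0$ shows that the $W$-block of $u_{\rm st}$ has the same two properties.

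The limiting margins at $x_j$ are the differences of the entries of $\bar f=W\bar\phi$, for some $\bar\phi\ge0$. These entries sum to zero, and $\bar f_{y_j}\le0$. Therefore $P_j=\max_{y'}\bar f_{y'}-\bar f_{y_j}$ vanishes only if $\bar f=0$. ∎

**Proof of Proposition 2.** (a) Choose a matrix $A$ that vanishes on the inputs in $Z$ and fixes each $x_j$. Let $V(u)$ have first block $W_1A$ and all other blocks zero.

The $W_1$-block of a gradient of $q_{z,y'}$ has the form $\xi x^\top$. The number $\xi^\top W_1x$ is the derivative of the margin when $W_1$ alone is rescaled. Since $\sigma'$ and $\sigma(t)-t\sigma'(t)$ are bounded, induction shows that this derivative, for a unit at depth $l$, equals the value of the unit up to $O((1+\rho)^{l-1})$. So $\xi^\top W_1x=q_{z,y'}+O((1+\rho)^{k-1})$.

In the limit, $\langle g,V(u)\rangle=0$ on $F_1(u)$ and $\langle g,V(u)\rangle=-P(u)$ on $F_0(u)$. By (3), $\|u'\|\ge P(u)/(\|A\|\|u\|)$. Then (4) gives
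$$
(P\circ u)'\le-\frac{c\,(P\circ u)^2}{1+\tau},
$$
which integrates to the stated bound. The last assertion follows because $L_0/\lambda$ converges locally uniformly to the continuous function $P\circ u$.

(b) We adapt the classical perceptron argument. Let $e$ satisfy $y\langle e,x\rangle\ge1$ on all the data, and put $b^\top=W_k\cdots W_2$. Let $V$ have first block $\operatorname{sign}(b)e^\top$ and all other blocks zero.

The $W_1$-block of any $g\in\bar\partial_\alpha(u)$, $\alpha\in\mathcal A$, has rows $yb_id_ix^\top$ with $d_i\in[a,1]$. Hence $\langle g,V\rangle\ge a\|b\|$. Also $Q_1(u)\ge1$ forces $\|b\|\ge c/\|u\|$. Every point of the curve $u$ is therefore regular.

While $P(u)>0$, at least one term of $F_0(u)$ involves only the wrong label. Then (3) gives $\langle u',V\rangle\ge a\|b\|/n_0$, so $\|u'\|^2\ge c/(1+\tau)$. This is not integrable on $[0,\infty)$, and (4) forces $\tau_*<\infty$. ∎

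**Proof of Proposition 3.** Here $k=1$ and $q_\alpha=\bar q_\alpha$ is linear. Let $\bar u$ be the minimum-norm point of $K$.

For a convex loss, the flow and the iterates of gradient descent with the stated step satisfy the standard inequality
$$
2t\big(L(\theta(t))-L(\xi)\big)+\|\theta(t)-\xi\|^2\le\|\theta_{\rm init}-\xi\|^2\qquad\text{for all }\xi .
$$
Fix a large $t$ and take $\xi=(\log t)\bar u$. For small $\varepsilon$ we have $L(\xi)\le2J/t$. Hence $\rho\le C\log t$ and $L_1\le C(\log t)^2/t$. Lemma 1 gives $m\ge\frac12\log t$. Since $m\le C\rho$, (A3) follows.

Let $v$ solve (1). As $v'$ is a nonnegative combination of gradients of margins active at $v$, and $s\bar u\in sK$, we have $\langle v',s\bar u-v\rangle\ge0$. As $v(s)\in sK$, we have $\langle\bar u,v-s\bar u\rangle\ge0$. So $\|v(s)-s\bar u\|$ is nonincreasing, and $v(s)=s\bar u$.

In (3), $F_0=-\partial P$ and $-\beta F_1(u)$ lies in the normal cone of $K$ at $u$. In (5), $-w'$ lies in the normal cone of the convex set $\{Q\ge s\}$. By monotonicity, the distance between two solutions is nonincreasing in both cases. The limits are thus unique, and no extraction is needed.

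Finally, let $e$ satisfy $q_\alpha(e)\ge1$ on $\mathcal A$. Then every point is regular, and $\langle u',e\rangle\ge1/n_0$ while $P(u)>0$. By (4), $\tau_*\le n_0^2\|e\|^2P(\bar u)$. ∎

**Computations for Example 1.** Let $\vartheta^\top=W_k\cdots W_1$. In (1) and (3), the velocity is the gradient of $\langle\vartheta,\psi\rangle$ with respect to the weights, for some $\psi\in\mathbb R^2$. Such velocities conserve $W_lW_l^\top-W_{l+1}^\top W_{l+1}$, and these matrices vanish at $v(0)=0$. For weights balanced in this sense, [17] gives
$$
\vartheta'=\|\vartheta\|^{2-2/k}\Big(\psi+(k-1)\frac{\langle\psi,\vartheta\rangle}{\|\vartheta\|^2}\vartheta\Big).\tag{13}
$$

In the first phase, $\psi=(\beta,0)$ and $\vartheta_1=s$. Put $B=\beta\|\vartheta\|^{2-2/k}$. From (13), $B\ge1/k$ and
$$
(\vartheta_2/s)'=-(B/s)(\vartheta_2/s).
$$
A nonzero solution would be unbounded as $s\to0$. But $\|v(s)\|\le Cs^{1/k}$ implies $\|\vartheta\|\le Cs$. Hence $\vartheta=(s,0)$ and $P(u_{\rm st})=\mu$.

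In the second phase, $\psi=(\beta-\mu,1)$ while $P>0$. If $\vartheta_1>1$, then $\beta=0$ and $\langle\psi,\vartheta\rangle=-P<0$, so $\vartheta_1'<0$. Therefore $\vartheta=(1,r)$ throughout. Solving (13) for the second coordinate of $\psi$ gives
$$
1=(1+r^2)^{1/k-2}(1+r^2/k)\,r' .
$$
The phase ends at $r=\mu$, which gives the integral. Regularity follows from Proposition 2(b) when $k\ge2$, and from separability when $k=1$. The constant is the same along every subsequence.

For $k=1$, the curve $w(s)=(s,(1+\mu)s-1)$ starts at $(1,\mu)$ and has margins $s$ and $s-1$. Its velocity is
$$
(1+\mu)(-\mu,1)+(1+\mu+\mu^2)(1,0).
$$
It is therefore the unique solution of (5). ∎
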